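# Quantum Annealing versus Random Guessing: Lessons from Imaginary Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Imaginary-time annealing filters out excited states, whereas real-time annealing is unitary. We ask whether real time nevertheless inherits part of the filter. For transverse-field annealing of $N$ Ising spins we show that it does, provided the annealing time is drawn at random from a bounded interval. The probability of finding an exact optimum is bounded below in terms of two functions of the energy landscape, with no assumption on spectral gaps.

If single spin flips change the cost by at most $2d$, and the minimum lies $uN$ below the mean, a suitably scaled linear ramp of duration at most $12d^2/u^2$ finds each minimum with probability at least $2^{-N}\exp(Nu^3/16d^3)$. On typical large Sherrington–Kirkpatrick instances, a monotone schedule of size-independent duration succeeds with probability at least $2^{-0.85N}$. This becomes $2^{-3N/4}$ given the accepted numerical value of the ground-state energy. On typical large $p$-spin glasses, the linear ramp achieves at least $2^{-N}\exp[(\pi^2/6-o(1))N/p]$, where $o(1)\to0$ as $p\to\infty$.

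## I. Introduction

Quantum annealing searches for the minimum of a cost function by gradually removing a kinetic term [1]. The Schrödinger equation involved can be run in real time (RT), as in a device, or in imaginary time (IT), as in many simulations. Stella, Santoro and Tosatti [2] compared the two on simple landscapes. They traced the advantage of IT to its damping of excited states, and conjectured that its residual energy never exceeds that of RT. They also pointed out the lack of a general theory linking annealing performance to the energy landscape.

Later work showed that the two evolutions agree asymptotically for a fixed gapped system [3], but that IT can be far better when the gap is small [4]. This suggests that IT says little about RT on hard problems. Here we ask the converse of the question in Ref. [2]: *does successful filtering in IT force any success in RT?*

The question matters where adiabatic theorems [5] are of no help, namely when gaps are exponentially small [6] and the annealing time does not grow with $N$. General results in this regime concern the mean final energy [7]. Our concern is the probability of an exact optimum, compared with the value $2^{-N}$ for a random guess.

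An exponential improvement over guessing has been seen numerically for quantum walks on spin glasses [8]. It has also been computed, on average over instances, for alternating-operator circuits on random $k$-SAT [9]. The closest rigorous work is on the short-path algorithms of Hastings [10] and of Dalzell *et al.* [11], which deform the Hamiltonian, establish a gap, and project onto a ground state. Before amplitude amplification, the bounds stated in Ref. [11] correspond to a gain over guessing of $5.4\times10^{-5}$ bits per spin for the Sherrington–Kirkpatrick (SK) model, and $\Omega(p^{-3})$ for the $p$-spin glass.

We know of no such guarantee for the annealing evolution itself, and we prove one below. For the two models just mentioned, the gains are $0.15$ bits per spin ($1/4$ with the numerical input) and $\Omega(1/p)$. We claim no advantage over specialized classical algorithms: branch and bound solves SK in time $2^{0.451N}$ [12], and short-path algorithms have classical counterparts [13].

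Several ingredients are borrowed. The use of a logarithmic Sobolev inequality, and of the mean energy near an optimum, comes from Refs. [10,11]. An, Liu and Lin [14] write a dissipative evolution as a Cauchy average of unitary ones. We use the logarithmic form of that relation, a familiar device in spectral theory [15], because it can be truncated at a bounded time even when the amplitudes are exponentially small.

Section II states the problem and connects the two evolutions. Section III gives the landscape bound and tests it on two simple cases. Section IV treats the linear ramp and worst-case cost functions, and Sec. V treats spin glasses. Section VI concludes. The longer proofs are in the Appendices.

## II. Real versus imaginary time: Statement of the problem

Let $H_{cl}$ be any real function on $\{\pm1\}^N$, and let $z$ be a target configuration. For $0\le s\le1$ put

$$H(s)=-\Gamma(s)\,NM+J(s)\,H_{cl},\qquad M=\frac1N\sum_i\sigma^x_i ,$$

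where $\Gamma,J\ge0$ are continuous. The schedule is *monotone* if $\Gamma$ is nonincreasing and $J$ is nondecreasing. A *linear ramp* has $\Gamma=1-s$ and $J=\lambda s$. We write $E_0(s)$ for the lowest eigenvalue of $H(s)$.

Starting from the uniform superposition $|+\rangle$, solve

$$\frac{d\psi_\zeta}{ds}=-\zeta H(s)\psi_\zeta .$$

Here $\zeta=i\tau$ gives RT annealing of duration $\tau$, and $\zeta=t>0$ gives IT annealing of duration $t$. At $s=1$ any remaining field is switched off and the spins are measured. The RT success probability is $P(\tau)=|\langle z|\psi_{i\tau}(1)\rangle|^2$.

A *protocol* consists of a schedule and two numbers $t,T>0$. It draws $\tau\in[0,T]$ with density proportional to $1/(t^2+\tau^2)$ and anneals in RT. With an overline denoting the average over $\tau$, its *gain* is

$$G=\frac1N\,\overline{\ln\big[2^NP(\tau)\big]} .$$

By Jensen's inequality, the protocol finds $z$ with probability

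$$\overline{P}\ \ge\ 2^{-N}e^{NG}.$$

We look for protocols, independent of $N$, whose gain is bounded away from zero on a whole class of cost functions.

### A. From imaginary to real time

The IT quantity that controls $G$ is the amplitude on $z$, with energies measured from the instantaneous ground state:

$$A(\zeta)=\exp\Big(\zeta\int_0^1E_0\,ds\Big)\,\langle z|\psi_\zeta(1)\rangle .$$

**Lemma 1.** *If $2^NA(t)^2\ge e^{N\kappa}$ and $\kappa\ge t/2T$, then $G\ge\kappa-t/2T$.*

*Proof.* The vector $\chi(s)=\exp(\zeta\int_0^sE_0)\,\psi_\zeta(s)$ obeys

$$\frac{d}{ds}\|\chi\|^2=-2\,\mathrm{Re}\,\zeta\;\langle\chi|H-E_0|\chi\rangle .$$

Hence the entire function $A$ satisfies $|A|\le1$ for $\mathrm{Re}\,\zeta\ge0$. Since $H$ is real, $|A(\pm i\tau)|^2=P(\tau)$.

For a nonzero bounded analytic function on a half-plane, the logarithm of the modulus is at most the Poisson integral of its boundary values [16]. Therefore

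$$\frac2\pi\int_0^\infty\frac{t\,d\tau}{t^2+\tau^2}\,\ln\big[2^NP(\tau)\big]\ \ge\ \ln\big[2^NA(t)^2\big]. \tag{1}$$

The range $\tau>T$ has weight $1-\omega\le2t/\pi T$, and there we use $P\le1$. This gives $\omega G\ge\kappa-(1-\omega)\ln2\ge\kappa-t/2T\ge0$. The claim follows because $0<\omega\le1$. ∎

The normalized IT success probability is $A(t)^2/\|\chi(1)\|^2$, which may be much larger than $A(t)^2$. Equation (1) identifies a part of the IT success that RT must reproduce.

### B. A variational bound in imaginary time

Unlike the RT amplitude, $A(t)$ is a sum over paths with positive weights. Any trial ensemble of paths therefore bounds it from below.

Let $\sigma$ be a noisy copy of $z$, with independent spins of mean $mz_i$. Define the *funnel profile*

$$\varphi_N(m)=-\frac1N\,\mathbb E\,H_{cl}(\sigma),$$

and put $\Lambda(a)=a\ln a-a+1$, with $\Lambda(0)=1$. Appendix A proves the following.

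**Lemma 2.** *Let $a(s),b(s)\ge0$ be bounded and piecewise continuous, and let $m(s)$ solve*

$$\frac{dm}{ds}=t\,\Gamma\,[a(1+m)-b(1-m)],\qquad m(1)=1. \tag{2}$$

*Then*

$$\frac1N\ln\big[2^{N/2}A(t)\big]\ge t\int_0^1\Big\{\frac{E_0}N+\Gamma+J\varphi_N(m)-\Gamma\Big[\tfrac{1+m}2\Lambda(a)+\tfrac{1-m}2\Lambda(b)\Big]\Big\}ds. \tag{3}$$

## III. A bound from the energy landscape

To use Eq. (3) we need a lower bound on $E_0$. This amounts to limiting the transverse magnetization of states with low cost. For a normalized state write $u=-\langle H_{cl}\rangle/N$. We describe a class of instances by a *funnel* $\varphi$, a *ceiling* $C$ and a tolerance $\eta\ge0$:

$$\varphi_N(m)\ge\varphi(m)-\eta\quad\text{for }0\le m\le1, \tag{4}$$

$$\langle M\rangle\le C(u)+\eta\quad\text{for every normalized state}. \tag{5}$$

We take $\varphi$ continuous and nondecreasing. We take $C:\mathbb R\to\mathbb R$ continuously differentiable, concave and nonincreasing. We also assume that

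$$X(m):=C(\varphi(m))\quad\text{satisfies}\quad\sqrt{1-m^2}\le X(m)\le1 .$$

The left inequality is automatic if instances exist for arbitrarily small $\eta$. Indeed, there is a product state with $u=\varphi_N(m)$ and $\langle M\rangle=\sqrt{1-m^2}$.

**Theorem 1.** *Under these assumptions, let*

$$\kappa=\int_0^1\ln\frac{1+m}{X+\sqrt{X^2-1+m^2}}\;dm . \tag{6}$$

*For every $0<\varepsilon<\kappa$ there are a protocol with a monotone schedule and a tolerance $\eta>0$, depending only on $\varphi$, $C$ and $\varepsilon$, such that $G\ge\kappa-\varepsilon$ for all $N$, $H_{cl}$ and $z$ satisfying (4) and (5). In particular, unless $X\equiv1$, one can achieve*

$$G\ge\int_0^1[1-X(m)]\,dm. \tag{7}$$

The schedule is constructed in Appendix A. Ceilings can be read off from purely classical data, as shown in Appendix B.

**Lemma 3.** *The following bounds hold for all normalized states.*

*i) For every cost function, $\langle M\rangle\le1-D_N(u)$, where*

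$$D_N(u)=\sup_{\beta\ge0}\Big[\beta u-\frac1N\ln\Big(2^{-N}\sum_\sigma e^{-\beta H_{cl}(\sigma)}\Big)\Big].$$

*ii) Suppose $H_{cl}=\sum_i\sigma_if_i(\sigma)$, where $f_i$ does not depend on $\sigma_i$ and $N^{-1}\sum_i\|f_i\|_\infty^2\le w^2$. Then $|u|\le w$ and*

$$\langle M\rangle\le\sqrt{1-u^2/w^2}\le1-u^2/2w^2 .$$

*iii) Suppose each $H_{cl}(\sigma)$ is a centered Gaussian variable of variance $N$. Then, with probability at least $1-1/N$, all states satisfy $\langle M\rangle\le1-u^2/2+O(N^{-1}\ln N)$.*

For energies between the minimum and the mean, $D_N(u)$ is the amount by which the thermal entropy per spin at energy $-uN$ falls short of $\ln2$. Let $D$ be continuously differentiable, convex and nondecreasing, with $0\le D\le D_N$. Whenever the right side is positive, Eq. (7) becomes

$$G\ \ge\ \int_0^1D\big(\varphi(m)\big)\,dm. \tag{8}$$

Thus the gain is at least the entropy deficit at the energy of a noisy copy of the target, averaged over the noise level. No information about local minima or avoided crossings is needed.

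### A. Two simple cases

Consider first independent spins, $H_{cl}=-\sum_iz_i\sigma_i$, for which $\varphi(m)=m$. Write $u_+=\max(u,0)$. By Lemma 3(ii) we may take $C(u)=\sqrt{1-u_+^2}$ up to some $u_1<1$ and continue along the tangent. As $u_1\to1$, Eq. (6) tends to $\int_0^1\operatorname{artanh}m\,dm=\ln2$. This is the largest possible gain, so the formula is exact here.

Next consider a flat landscape with one conical hole of slope $\ell\ge1$:

$$H_{cl}=-N\,[1-\ell(1-q)]_+,\qquad q=\frac1N\sum_iz_i\sigma_i .$$

We may take $\varphi(m)=1-\ell(1-m)$. We have $u^2\le\langle q^2\rangle$, and the bound on the total spin gives $\langle q^2\rangle+\langle M^2\rangle\le1+2/N$. Hence

$$\langle M\rangle\le\tfrac12\big(1+\langle M^2\rangle\big)\le1-u^2/2+1/N .$$

For large $N$, Eq. (7) yields $G\ge1/(6\ell)$.

For an upper bound we compare with the evolution at $J=0$, as in Ref. [17]. The hole contains at most $e^{Nh(1/2\ell)}$ configurations, where $h$ is the binary entropy in nats. Duhamel's formula gives

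$$\sqrt{P(\tau)}\le2^{-N/2}+\tau J_{\max}\big\|H_{cl}|+\rangle\big\|\le2^{-N/2}\big[1+\tau J_{\max}Ne^{Nh(1/2\ell)/2}\big].$$

So no schedule with $\tau J_{\max}=e^{o(N)}$ gains more than $(1+\ln2\ell)/2\ell+o(1)$. The dependence of Theorem 1 on the width of the funnel is therefore correct up to a logarithm.

## IV. The linear ramp: arbitrary cost functions

The schedule of Theorem 1 is adapted to $\varphi$ and $C$. For a quadratic ceiling and a linear funnel, the ordinary linear ramp matches Eq. (7) up to a constant factor. From now on $z$ is any minimizer, and $u_*=-H_{cl}(z)/N$.

**Theorem 2.** *Let $0<u_0\le u_*$ and $w,\ell>0$. Suppose that $\varphi_N(m)\ge u_*-\ell(1-m)$ on $[0,1]$, and that all states satisfy $\langle M\rangle\le1-u_+^2/2w^2+\eta$. Then the linear ramp with*

$$\lambda=\frac{u_0}{w^2},\qquad t=\frac{3u_0}{4\ell},\qquad T=\frac{12w^2}{u_0^2}$$

*has*

$$G\ge\frac{u_0^3}{16w^2\ell}-2t\eta,$$

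*provided the right side is nonnegative.*

*Proof.* Evaluate $u$ in a ground state of $H(s)$, and put $\mu=\min(s,1-s)$. Since $u\le u_*$ and $u_0\le u_*$,

$$\frac{E_0}N+\Gamma+Ju_*+\eta\ \ge\ \frac{\Gamma u_+^2}{2w^2}+J(u_*-u)\ \ge\ \frac\mu{w^2}\Big[\frac{u_+^2}2+u_0(u_0-u_+)\Big]\ \ge\ \frac{\mu u_0^2}{2w^2}.$$

Take $a=b=1$ in Lemma 2. Then $m=e^{-t(1-s)^2}$, so $1-m\le t(1-s)^2$. Using $\int_0^1\mu\,ds=1/4$ and $\int_0^1s(1-s)^2ds=1/12$, we obtain

$$\frac1N\ln\big[2^{N/2}A(t)\big]\ge\frac{tu_0^2}{8w^2}-\frac{t^2u_0\ell}{12w^2}-t\eta=\frac{3u_0^3}{64w^2\ell}-t\eta .$$

Since $t/2T=u_0^3/(32w^2\ell)$, Lemma 1 completes the proof. ∎

Theorems 1 and 2 have the following consequences, valid for every instance and every $N$.

**i) General cost functions.** Subtract the mean of $H_{cl}$, which does not change $P$. Suppose that flipping spin $i$ changes the cost by at most $2d_i$, and that $N^{-1}\sum_id_i^2\le d^2$.

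Under the uniform measure, the martingale differences

$$\mathbb E[H_{cl}|\sigma_1,\dots,\sigma_i]-\mathbb E[H_{cl}|\sigma_1,\dots,\sigma_{i-1}]$$

have the form $\sigma_if_i(\sigma_1,\dots,\sigma_{i-1})$ with $|f_i|\le d_i$. So Lemma 3(ii) applies with $w=d$. A noisy copy differs from $z$ at each site with probability $(1-m)/2$, so we may also take $\ell=d$. For any $0<u_0\le u_*$ we get

$$G\ge\frac{u_0^3}{16d^3}\quad\text{(linear ramp)},\qquad G\ge\frac{u_0^3}{6d^3}\quad\text{(adapted schedule)}.$$

**ii) Arbitrary $k$-spin couplings.** Let $H_{cl}=\sum_{|S|=k}K_S\prod_{i\in S}\sigma_i$ be nonzero. Share each term equally among its spins, so that

$$w^2=\frac1N\sum_i\Big(\frac1k\sum_{S\ni i}|K_S|\Big)^2 .$$

Here $\varphi_N(m)=u_*m^k$ exactly, and we may take $\ell=ku_*$. With $u_0=u_*$ we get

$$G\ge\frac{u_*^2}{16k\,w^2}\quad\text{(linear ramp)},\qquad G\ge\frac{u_*^2}{(4k+2)\,w^2}\quad\text{(adapted schedule)}.$$

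For example, every satisfiable regular $k$-XORSAT instance has $u_*=w$. On all of them, one linear-ramp protocol with $T=12$ gains at least $1/(16k)$, once the couplings are scaled to $w=1$. This family is a standard source of exponentially small gaps [6].

## V. Disordered landscapes: mean-field spin glasses

For $p\ge2$, let $H_{cl}$ be the centered Gaussian field with covariance $Nq^p$, where $q=N^{-1}\sum_i\sigma_i\sigma_i'$. The case $p=2$ is the SK model. Again $\varphi_N(m)=u_*m^p$. We use three known facts:

- As $N\to\infty$, $u_*$ converges in probability to a constant $u_p>0$ [18].
- As $p\to\infty$, $u_p\to\sqrt{2\ln2}$ [19].
- For SK, $u_2\ge2\sqrt2/\pi$ [20].

Numerical solution of the Parisi formula gives $u_2\approx\sqrt2\times0.7632\approx1.079$ [21].

**Theorem 3.** *In each case below there is a protocol, independent of $N$ and of the couplings, for which the stated bound holds for every minimizer, with probability tending to one as $N\to\infty$.*

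*i) For each $p\ge2$ and $0<c<u_p^2/16p$, a linear ramp has $G\ge c$.*

*ii) For $p=2$, a monotone schedule has $\overline P\ge2^{-0.85N}$. If $u_2>1.068$, as the numerical value indicates, a monotone schedule has $\overline P\ge2^{-3N/4}$.*

*iii) For each $0<\varepsilon<1$ and all sufficiently large $p$, the linear ramp with $\lambda=1$ has*

$$G\ge\frac{\pi^2/6-\varepsilon}{p},$$

*with $T$ depending only on $\varepsilon$.*

*Proof of (i).* Choose $u_0<u_p<u_1$ with $u_0^3/(16pu_1)>c$. Apply Lemma 3(iii) and Theorem 2 with $w=1$ and $\ell=pu_1$.

*Proof of (ii).* Let $0<\gamma<u_2^2/2$ with $\gamma\le2/3$. Apply Theorem 1 with $\varphi=\sqrt{2\gamma}\,m^2$ and $C=1-u_+^2/2$. Then $X=1-\gamma m^4$ and

$$X^2-1+m^2=m^2g(m^2),\qquad g(y)=1-2\gamma y+\gamma^2y^3 .$$

On $[0,1]$ the function $g$ decreases to $(1-\gamma)^2$, so it is positive.

In Eq. (6), the numerator contributes $2\ln2-1$. Apply Jensen's inequality to the logarithm of the denominator, whose integral is $1-\gamma/5+\frac12\int_0^1\sqrt g\,dy$. Then apply it to $\sqrt g$ on each half of $[0,1]$. The result is

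$$\kappa\ge2\ln2-1-\ln\Big[1-\frac\gamma5+\frac14\sqrt{1-\frac\gamma2+\frac{\gamma^2}{32}}+\frac14\sqrt{1-\frac{3\gamma}2+\frac{15\gamma^2}{32}}\Big].$$

The choice $\gamma=0.4<4/\pi^2$ is always allowed. The bracket is then below $1.317$, so $\kappa>0.110>0.15\ln2$.

If $u_2>1.068$ we may take $\gamma=0.57$. The bracket is then below $1.236$, so $\kappa>0.174>\frac14\ln2$. ∎

Part (iii) is proved in Appendix C. Its trial paths tunnel into the optimum at the first-order transition. The same constant appears in the instanton calculation of the squared minimum gap of the $p$-spin ferromagnet [22].

## VI. Summary and open questions

Real-time annealing inherits a definite part of the imaginary-time filter. By Eq. (1), its success probability, geometrically averaged over annealing times, is at least the squared IT amplitude. That amplitude can be bounded using only the funnel around the optimum and the entropy at low energy. This gives an exponential gain over guessing, in a time independent of $N$, for the cost functions of Secs. IV and V.

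The guaranteed probabilities remain exponentially small. The bounds hold for a random annealing time, and hence for the best $\tau\le T$ on each instance, but we have not proved them at a prescribed $\tau$. We also do not know whether the logarithmic discrepancy in Sec. III A can be removed, or whether the constant $\pi^2/6$ is optimal for the linear ramp.

## Appendix A: Trial paths and the adapted schedule

### 1. Proof of Lemma 2

Write

$$-H=\Gamma\sum_i(\sigma_i^x-1)+N\Gamma-JH_{cl}.$$

The first term generates independent spin flips. Let $\mathbb P$ be the law of the process $\sigma(s)$ that starts from $\sigma(1)=z$ and runs toward $s=0$, with each spin flipping at rate $t\Gamma(s)$. The Feynman–Kac formula gives

$$2^{N/2}A(t)=\mathbb E_{\mathbb P}\,e^F,\qquad F=t\int_0^1\big[E_0+N\Gamma-JH_{cl}(\sigma(s))\big]ds .$$

Define $\mathbb Q$ by multiplying the rate of spin $i$ by a factor $c_i$, equal to $a(s)$ when $\sigma_i=z_i$ and to $b(s)$ otherwise. Under $\mathbb Q$ the spins remain independent, and $m=\mathbb E_{\mathbb Q}\,z_i\sigma_i$ obeys Eq. (2). The likelihood ratio is

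$$\ln\frac{d\mathbb Q}{d\mathbb P}=\sum_{\text{flips}}\ln c_i-t\int_0^1\Gamma\sum_i(c_i-1)\,ds .$$

Its $\mathbb Q$-expectation is

$$Nt\int_0^1\Gamma\Big[\tfrac{1+m}2\Lambda(a)+\tfrac{1-m}2\Lambda(b)\Big]ds .$$

Jensen's inequality gives $\ln\mathbb E_{\mathbb P}e^F\ge\mathbb E_{\mathbb Q}[F-\ln(d\mathbb Q/d\mathbb P)]$, which is Eq. (3). ∎

### 2. Proof of Theorem 1

For $\delta>0$ put

$$Y=X+\delta,\qquad v=\sqrt{Y^2-1+m^2}\ \ge\delta,\qquad\kappa_\delta=\int_0^1\ln\frac{1+m}{Y+v}\,dm .$$

By monotone convergence, $\kappa_\delta\uparrow\kappa\le\ln2$ as $\delta\downarrow0$. Fix $\delta$ with $\kappa_\delta\ge\kappa-\varepsilon/2$. Define $t$ and $m(s)$ by

$$t=\int_0^1\frac{dm}{2v},\qquad ts=\int_0^{m(s)}\frac{dm}{2v}.$$

The schedule is

$$\Gamma(s)=1,\qquad J(s)=-C'\big(\varphi(m(s))\big).$$

By the assumptions on $C$ and $\varphi$, the function $J$ is continuous, nonnegative and nondecreasing. Set $\eta=\delta/[1+J(1)]$ and $T=t/\varepsilon$.

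In Lemma 2 take $a=(Y+v)/(1+m)$ and $b=1/a$. Then $a(1+m)=Y+v$ and $b(1-m)=Y-v$. Since $dm/ds=2tv$, Eq. (2) holds. Moreover,

$$\tfrac{1+m}2\Lambda(a)+\tfrac{1-m}2\Lambda(b)=v\ln a-Y+1 .$$

Concavity gives $C(u)\le X-J(u-\varphi)$ for all $u$. Together with Eq. (5), this implies

$$E_0/N\ge-X-J\varphi-\eta .$$

By Eq. (4), the integrand in Eq. (3) is therefore at least

$$\delta-\eta(1+J)-v\ln a\ \ge\ -v\ln a .$$

Since $tv\,ds=dm/2$, we obtain $2^NA(t)^2\ge e^{N\kappa_\delta}$. Lemma 1 now gives $G\ge\kappa-\varepsilon$.

Finally, $X\le1$ implies $X^2-1+m^2\le X^2m^2$. The integrand of Eq. (6) is thus at least $-\ln X\ge1-X$, and the last inequality is strict where $X<1$. Taking $\varepsilon$ small proves Eq. (7). ∎

## Appendix B: Ceilings on the transverse magnetization

We prove the three parts of Lemma 3.

**Part (i).** Gross's inequality [23] states that, for real $f$ with $\mathbb Ef^2=1$ under the uniform measure,

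$$\mathbb E\,f^2\ln f^2\le\tfrac12\sum_i\mathbb E\,[f(\sigma)-f(\sigma^i)]^2,$$

where $\sigma^i$ is $\sigma$ with spin $i$ flipped. Take $f=2^{N/2}|\psi|$. The left side is the relative entropy of $|\psi|^2$ with respect to the uniform measure. The right side is at most $N(1-\langle M\rangle)$. The Gibbs variational inequality then gives, for any real function $W(\sigma)$,

$$N(1-\langle M\rangle)\ \ge\ \langle W\rangle-\ln\Big(2^{-N}\sum_\sigma e^{W(\sigma)}\Big). \tag{B1}$$

Choose $W=-\beta H_{cl}$ and optimize over $\beta$.

**Part (ii).** The operators $\sigma_i^x$ and $B_i=\sigma_i^zf_i/\|f_i\|_\infty$ anticommute, where we set $B_i=0$ if $f_i=0$. Hence $(\alpha\sigma_i^x+\beta B_i)^2\le\alpha^2+\beta^2$ for all real $\alpha,\beta$. It follows that $\langle\sigma_i^x\rangle^2+\langle B_i\rangle^2\le1$. By Cauchy–Schwarz,

$$u^2\le\frac{w^2}N\sum_i\big(1-\langle\sigma^x_i\rangle^2\big)\le w^2\big(1-\langle M\rangle^2\big).$$

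**Part (iii).** Take $W=(1-1/N)H_{cl}^2/2N$. The disorder average of $e^{W(\sigma)}$ is $\sqrt N$. By Markov's inequality, $2^{-N}\sum_\sigma e^W\le N^{3/2}$ with probability at least $1-1/N$. On that event, Eq. (B1) and $\langle H_{cl}^2\rangle\ge N^2u^2$ give

$$\frac{u^2}2\le1-\langle M\rangle+\frac{2+\frac32\ln N}{N-1}.\qquad∎$$

## Appendix C: The $p$-spin glass at large $p$

### 1. The ground-state energy

Fix $0<\theta<1/2$. We show that for sufficiently large $p$, with probability tending to one,

$$E_0(s)\ge-N\big[\max(1-s,\,su_*)+4\theta\big]\quad\text{for all }s. \tag{C1}$$

This is the cluster argument of Ref. [24], included for completeness.

Choose $0<r\le\theta^2$ with $h(r)\le\theta^2/8$, and an integer $n\ge8/\theta^2$. Take $p$ so large that $(1-r/n)^p\le1/n$. Let $L=\{\sigma:H_{cl}(\sigma)<-\theta N\}$, and link two points of $L$ if their Hamming distance is at most 2.

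Suppose a linked chain starts at $\sigma^{(0)}$ and reaches a distance greater than $rN$ from it. Then it contains points $\sigma^{(1)},\dots,\sigma^{(n)}$ such that the distance of $\sigma^{(j)}$ from $\sigma^{(0)}$ lies in $(jrN/n-2,\,jrN/n]$. For large $N$, their mutual overlaps lie in $[0,1-r/n]$.

For a fixed tuple of this kind, $\sum_{j=1}^nH_{cl}(\sigma^{(j)})$ has variance at most $2nN$. So all $n$ points lie in $L$ with probability at most $e^{-n\theta^2N/4}$. There are at most $2^Ne^{nNh(r)}$ tuples. Hence such a chain exists with probability at most $2^Ne^{-N}$, which tends to zero.

Assume there is no such chain. Let $B$ be the part of $\sum_i\sigma_i^x$ formed by the hypercube edges that touch $L$. Each connected component of these edges lies in a ball of radius $rN+1$. Orient its edges away from the center of that ball. Each vertex then has at most $rN+1$ incoming and $N$ outgoing edges, so the Schur test gives, for large $N$,

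$$\|B\|\le2\sqrt{N(rN+1)}\le3\theta N .$$

The operator $H(s)+(1-s)B$ does not couple $L$ to its complement. On $L$ it is at least $-su_*N$. On the complement it is at least $-(1-s)N-\theta N$. This proves Eq. (C1).

### 2. Proof of Theorem 3(iii)

For large $p$ we have $1\le u_*\le1.2$ with probability tending to one. The two branches in Eq. (C1) cross at $s_c=1/(1+u_*)$.

Fix $\delta,\xi>0$, put $t=\xi/p$, and take $b=a$ in Lemma 2. Then

$$\varphi_N(m)=u_*e^{-2\rho},\qquad\rho(s)=\xi\int_s^1\Gamma a\,ds' .$$

For $s>s_c$ choose $a=0$. There $m=1$, and the integrand of Eq. (3) is at least $-4\theta$.

For $s\le s_c$ choose $a=1-e^{-2(\rho+\delta)}$. This determines $\rho$ through $-d\rho/ds=\xi\Gamma a$ and $\rho(s_c)=0$. Since $\Lambda(a)\le a\ln a+e^{-2\rho}$, the integrand is at least

$$-4\theta-\Gamma a\ln a-(1+u_*)(s_c-s)\,e^{-2\rho}.$$

Put $a_0=1-e^{-2\delta}$. On this range $\Gamma\ge1/2$ and $a\ge a_0$. Hence $2\rho\ge\xi a_0(s_c-s)$, and in particular $\rho(0)\ge\xi a_0/5$. Integrating, we find

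$$\frac pN\ln\big[2^{N/2}A(t)\big]\ \ge\ -\int_\delta^{\delta+\xi a_0/5}\ln\big(1-e^{-2y}\big)\,dy-\frac{2.2}{\xi a_0^2}-4\xi\theta .$$

Now $-\int_0^\infty\ln(1-e^{-2y})\,dy=\pi^2/12$. Choose first $\delta$ small, then $\xi$ large, and then $\theta$ small, so that the right side is at least $\pi^2/12-\varepsilon/4$. These choices depend only on $\varepsilon$. For $p$ large enough that Eq. (C1) holds, Lemma 1 with $T=\xi/\varepsilon$ gives $G\ge(\pi^2/6-\varepsilon)/p$. ∎
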